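# Minimax rates for infinite dimensional input-output problems with unpaired outputs and separation from kernel methods and PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In tasks such as text-to-image generation, outputs without inputs are much easier to collect than input-output pairs. We ask what such outputs are worth in the infinite dimensional regression model of Nishimura and Suzuki. There, $n$ pairs give the minimax rate $n^{-2b/(2\alpha+1)}$, where $\alpha$ is the smoothness, $r$ controls the decay of the outputs, and $b=(1-r/2)\alpha$. First, we determine the minimax exponent for every polynomial number of clean unpaired outputs. Only $n^{1/(2b+1)}$ of them improve the rate to $n^{-2b/(2b+1)}$, and even the exact output law gives no further improvement. Second, under a mild smoothness condition, $n^\beta$ noisy unpaired outputs reach this exponent up to a gap of order exactly $1/\beta$. Third, we find the exponent of all linear estimators that know the output law, and of all estimators that know only the output mean and covariance. These two exponents coincide and are always suboptimal.

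## 1 INTRODUCTION

Systems with large outputs are often trained partly on outputs alone. The decoder of a latent diffusion model is fitted to images without their captions (Rombach et al. (2022)). Translation systems use target-language text by guessing a source sentence for it (Sennrich et al. (2016)).

The minimax theory of such problems has concentrated on pairs. Okumoto & Suzuki (2022) obtained polynomial rates for dilated convolutional networks (CNNs) on $\gamma$-smooth functions of infinitely many variables. Nishimura & Suzuki (2024) allowed infinitely many outputs, the $j$-th of size $j^{-1/r}$. They found that the minimax exponent falls from $2\alpha/(2\alpha+1)$ to $(2-r)\alpha/(2\alpha+1)$. Recent minimax results for holomorphic and Lipschitz operators also concern paired data (Hoang et al. (2026); Liu (2026)).

Several works exploit the structure of the outputs. Bhattacharya et al. (2021) compress them by principal component analysis (PCA), and Brogat-Motte et al. (2022) prove upper bounds for reduced-rank regression with infinite dimensional outputs. Closest in motivation, Xie et al. (2021) freeze a denoiser trained on unpaired outputs. They show that it can reduce the weight norm needed to represent a piecewise constant target. None of these works gives a minimax rate with unpaired outputs. There is also reason to doubt that noisy outputs help much, since recovering a manifold under Gaussian noise has logarithmic rates (Genovese et al. (2012)).

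We therefore ask: *how much of the price of infinitely many outputs can be paid with outputs alone?*

**Our contributions.** All our exponents have the form
$$\mathcal E(\theta)=\frac{2b}{2b+1+\theta},\qquad b=\Big(1-\frac r2\Big)\alpha .$$
Resolving the input space into $N$ cells leaves a squared bias $N^{-2b}$. If $N^\theta$ numbers per cell must be learned from the pairs, the variance is $N^{1+\theta}/n$. Balancing the two gives $n^{-\mathcal E(\theta)}$.

| Information besides the $n$ pairs | Estimators | $\theta$ |
|---|---|---|
| None (Nishimura & Suzuki (2024)) | all | $r\alpha$ |
| Output mean and covariance | all | $\min\{r\alpha,1\}$ |
| Exact output law | linear | $\min\{r\alpha,1\}$ |
| $n^\beta$ noisy outputs, $\beta$ large | all | of order $1/\beta$ |
| $n^{1/(2b+1)}$ clean outputs, or the exact law | all | $0$ |

1. We determine the exponent for any polynomial number of clean outputs. Until the improvement saturates, a clean output is worth as much without its input as with it.

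2. We prove upper and lower bounds of the same order $1/\beta$ for noisy outputs. The main tool builds a small cover of the output set from noisy samples without recovering the set itself.

3. We separate nonlinear estimators from linear estimators and PCA. The separation holds on a convex class with known smoothness, where a linear estimator has the optimal exponent if only pairs are available.

For example, let $\alpha=2$ and $r=1/2$. The first three rows all give $n^{-3/5}$, whereas $n^{1/4}$ clean unpaired outputs give $n^{-3/4}$. We assume no injectivity, cluster structure or lower bound on reach.

## 2 PROBLEM SETTING AND NOTATIONS

**Problem setting.** Let $X$ be uniform on $\mathcal M=[0,1]^\infty$, and let
$$Y=f(X)+\xi,$$
where $f=(f_j)_{j\ge1}$ and the $\xi_j$ are independent standard Gaussians, independent of $X$. We observe $n$ independent copies $(x^{(i)},y^{(i)})$, called the *pairs*. Write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|g\|^2=\mathbb E|g(X)|^2$. The risk of $\hat f$ is $\mathbb E\|\hat f-f\|^2$. Finite vectors are padded with zeros, and $F=(f_1,\dots,f_n)$.

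**Notations.** For a finitely supported integer sequence $l$, put $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$. Here $\psi_k(t)$ equals $1$, $\sqrt2\sin 2\pi kt$ or $\sqrt2\cos2\pi kt$ according as $k=0$, $k>0$ or $k<0$. For a finitely supported sequence $s$ of nonnegative integers, let
$$J(s)=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\}.$$
Let $\delta_s$ be the orthogonal projection onto the span of $\{\psi_l:l\in J(s)\}$. With $|s|_1=\sum_i s_i$, we have $\sum_{l\in J(s)}\psi_l(x)^2=|J(s)|=2^{|s|_1}$ for all $x$.

**Definition 1** ($\gamma$-smoothness; Okumoto & Suzuki (2022)). Given positive numbers $(a_i)$, set
$$\text{mixed: }\ \gamma(s)=\sum_ia_is_i,\ \ \alpha=\min_ia_i;\qquad \text{anisotropic: }\ \gamma(s)=\max_ia_is_i,\ \ \alpha=\Big(\sum_ia_i^{-1}\Big)^{-1}.$$
The norm $\|g\|_{\mathcal F^\gamma_{p,q}}$ is the $\ell^q$ norm of $(2^{\gamma(s)}\|\delta_sg\|_p)_s$.

**Assumptions.** We use the class of Nishimura & Suzuki (2024, Assumption 3), with its constants set to one. Their $a^\dagger$ is our $\alpha$.

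**Assumption 2.** The sequence $a$ is known and nondecreasing, and $a_i\gtrsim i^\eta$ for some $\eta>1$. Also $2\le p\le\infty$, $1\le q\le\infty$ and $0<r<1$. The target belongs to
$$\mathcal F=\big\{f:\ \|f_j\|_{\mathcal F^\gamma_{p,q}}\le1,\ \ \|f_j\|_2\le j^{-1/r},\ \ \|f_j\|_\infty\le1\ \text{ for all }j\big\}.$$

**Definition 3** (Output information). Let $\mu_f$ be the law of $f(X)$, and let $M=\lfloor n^\beta\rfloor$. We consider the minimax risk over $\mathcal F$ of randomized estimators that receive the pairs and one of the following:

- $R_n^{\rm clean}(\beta)$: $M$ independent copies of $f(X)$;
- $R_n^{\rm noisy}(\beta)$: $M$ independent copies of $Y$;
- $R_n^{\rm cov}$: the mean and covariance of $\mu_f$;
- $R_n^{\rm law}$: the law $\mu_f$.

The copies are independent of the pairs, and their inputs are hidden.

The first three kinds of information can be generated from $\mu_f$, so $R^{\rm law}_n$ is the smallest of these risks. Note that $2b+r\alpha=2\alpha$. All bounds are uniform over $\mathcal F$, and parameters such as $\beta$ are fixed as $n\to\infty$.

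## 3 APPROXIMATION AND ESTIMATION ERRORS WITH UNPAIRED OUTPUTS

Our estimator has two stages. The unpaired outputs provide a *codebook*, meaning a finite nonempty set $\mathcal Z\subset[-1,1]^n$. The pairs then decide at which inputs the codewords belong.

Let $\Lambda_T=\bigcup_{\gamma(s)\le T}J(s)$, and let $\Pi_T$ be the componentwise projection onto these frequencies. They involve only the first $d_T=\#\{i:a_i\le T\}$ variables. Given a resolution $h\in(0,1)$, put
$$T=\alpha h\log_2n,\qquad N=|\Lambda_T|,\qquad V=\operatorname{span}\{\psi_l:l\in\Lambda_T\},\qquad L=\lceil24N\log n\rceil .$$
Let $\mathbb G=\{0,n^{-3},\dots,1-n^{-3}\}^{d_T}$. Call a finite list of inputs *stable* if the average of $g^2$ over the list is at least $\|g\|^2/2$ for every $g\in V$.

**Definition 4** (Codebook model). For a stable list $u\in\mathbb G^L$ and $z\in\mathcal Z^L$, let
$$g_{u,z}=\operatorname*{argmin}_{g\in V^n}\sum_{k=1}^L|z_k-g(u_k)|^2 .$$
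The class $\mathcal C_h(\mathcal Z)$ consists of all these functions and the zero function.

### 3.1 APPROXIMATION ERROR OF THE CODEBOOK MODEL

**Theorem 1** (Approximation error). Let $X_1,\dots,X_L$ be independent copies of $X$. Let $\mathcal Z$ be a random codebook, which may depend on them, and put $\Delta=L^{-1}\sum_k\mathbb E\operatorname{dist}(F(X_k),\mathcal Z)^2$. Then
$$\mathbb E\min_{g\in\mathcal C_h(\mathcal Z)}\|g-f\|^2\le n^{-2bh+o(1)}+C\Big(\Delta+\frac1n\Big),\qquad \log|\mathcal C_h(\mathcal Z)|\le n^{h+o(1)}(1+\log|\mathcal Z|).$$

A series with free coefficients uses about $n^{h(1+r\alpha)}$ parameters for the same accuracy. Theorem 1 replaces the number of relevant outputs, $n^{hr\alpha}$, by the logarithm of the codebook size.

**Remark 2** (Realization by dilated CNNs). Every candidate has the form $A(\psi_l(x))_{l\in\Lambda_T}$ with $\|A\|_{\rm F}^2\le2n$. The construction in Nishimura & Suzuki (2024, Appendix A.1) approximates all these $\psi_l$ uniformly within $n^{-2}$ by a dilated CNN with $N\operatorname{polylog}(n)$ weights. Substituting it changes each candidate by $O(n^{-2})$ in squared norm. Our upper bounds therefore hold for unclipped dilated CNNs whose last layer is assembled from codewords.

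### 3.2 ESTIMATION ERROR

We minimize the empirical squared error of the first $n$ outputs over $\mathcal C_h(\mathcal Z)$. If the paired inputs are not stable, we return zero.

**Theorem 3** (Clean unpaired outputs). For every $\beta\ge0$,
$$R^{\rm clean}_n(\beta)=n^{-2b\nu+o(1)},\qquad \nu=\operatorname{median}\Big\{\frac1{2\alpha+1},\ \beta,\ \frac1{2b+1}\Big\}.$$
Moreover, $R_n^{\rm law}=n^{-2b/(2b+1)+o(1)}$. For $\beta\le1/(2b+1)$, the lower bound on $R_n^{\rm clean}(\beta)$ remains valid if the hidden inputs are revealed.

Here the unpaired outputs themselves form the codebook. As in back-translation, the estimator guesses an input for each of them. Each guess costs only $\operatorname{polylog}(n)$ bits, however many coordinates the output has.

Thus the price of infinitely many outputs has two parts. Unpaired outputs remove the factor $N^{r\alpha}$ in the variance. They cannot undo the loss of smoothness from $\alpha$ to $b$.

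A noisy output is useless as a codeword, since its noise has infinite norm. Nevertheless, polynomially many noisy outputs achieve almost the same improvement.

**Theorem 4** (Noisy unpaired outputs). Let $\beta>1$.

(i) We have
$$R_n^{\rm noisy}(\beta)\ge n^{-\mathcal E(\theta_\beta)-o(1)},\qquad\theta_\beta=\min\Big\{r\alpha,\ \frac{2b}{(2\alpha+1)(\beta-1)}\Big\}.$$

(ii) Suppose that $\alpha>1/p$. There are constants $c,C>0$, independent of $\beta$, such that for all sufficiently large $n$,
$$n^{-\frac{2b}{2b+1}+\frac c\beta}\ \le\ R_n^{\rm noisy}(\beta)\ \le\ n^{-\frac{2b}{2b+1}+\frac C\beta}.$$

In particular, no fixed polynomial number of noisy outputs attains the limiting exponent. When $\alpha>1/p$, every superpolynomial number does.

The upper bound follows an idea of Diakonikolas & Kane (2020). They cover the centers of a finite Gaussian mixture using low-degree polynomials that nearly vanish there. Our output set is a continuum and must first be approximated. The difficulty is that higher degrees call for finer approximations, which cancels their benefit. We use polynomials of degree $2t$ that vanish to order $t$, so that one approximation works for every $t$.

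**Limitations.** The results determine exponents and leave factors $n^{o(1)}$ open. The constants in Theorem 4(ii) do not match. The design is uniform, and the smoothness and noise level are known. The codebook estimator uses exhaustive search, and we make no claim about efficient training.

## 4 COMPARISON WITH LINEAR ESTIMATORS

The linear estimators of Nishimura & Suzuki (2024) treat each output separately. We allow a larger class, so that linear methods can use the output law too.

**Definition 5** (Linear estimators with output information). An estimator is *linear* if
$$\hat f=\varphi_0+\sum_{i\le n}\sum_{j\ge1}y_j^{(i)}\varphi_{i,j},\qquad \varphi_0,\varphi_{i,j}\in L^2(\mathcal M;\ell^2),\qquad\sum_{i,j}\|\varphi_{i,j}\|^2<\infty .$$
The coefficients may depend on the paired inputs, on $\mu_f$ and on independent randomness. Let $R_n^{\rm lin}$ be the minimax risk within this class.

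This includes ridge regression with any operator-valued kernel learned from any number of unpaired outputs.

**Theorem 5** (Linear estimators and second moments). Let $\theta_\star=\min\{r\alpha,1\}$. Then
$$R_n^{\rm lin}=n^{-\mathcal E(\theta_\star)+o(1)}\qquad\text{and}\qquad R_n^{\rm cov}=n^{-\mathcal E(\theta_\star)+o(1)}.$$
If $r\alpha\le1$, both rates are attained without output information. If $r\alpha>1$, both are attained by output PCA followed by least squares.

The second identity allows arbitrary estimators. If the unpaired outputs are used only through their population PCA, no network trained afterwards improves on the linear exponent.

**Corollary 6** (Superiority of the codebook estimator). Suppose that either

- $n^\beta$ clean outputs are given with $\beta>1/(2b+1+\theta_\star)$, or
- $\alpha>1/p$ and $n^\beta$ noisy outputs are given with $\beta$ a sufficiently large constant.

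Then the worst-case risk of the codebook estimator is smaller than both $R_n^{\rm lin}$ and $R_n^{\rm cov}$ by a positive power of $n$.

Earlier separations use spatially inhomogeneous smoothness (Suzuki (2019)) or unknown important coordinates (Nishimura & Suzuki (2024)). Neither is present here, and the separation holds for every $r\in(0,1)$.

## 5 CONCLUSION

Unpaired outputs improve the minimax exponent for infinite dimensional input-output regression. A sublinear number of clean outputs achieves the full improvement, while $n^\beta$ noisy outputs leave a gap of order $1/\beta$. Linear estimators and second moments achieve at most part of it. Two problems remain open: (i) the exact exponent for each $\beta$ in the noisy case, and (ii) whether these rates are attainable in polynomial time.

## A PROOFS OF THEOREM 1 AND THE UPPER BOUNDS IN THEOREM 3

We repeatedly use $\|f\|^2\le2$ and $\|f-F\|^2\le1/n$, both of which follow from $r<1$.

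We also use the matrix Chernoff inequality (Tropp (2012)), following Cohen et al. (2013). Let $v_1,\dots,v_k\in\mathbb R^N$ be i.i.d., with $\mathbb Ev_1v_1^\top=\mathrm{Id}$ and $|v_1|^2\le N$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1k\sum_iv_iv_i^\top\Big)<\frac12\Big)\le Ne^{-k/(8N)}.\tag{1}$$

**Lemma 7** (Fourier truncation). As $T\to\infty$:

(a) $|\Lambda_T|\le2^{T/\alpha+o(T)}$.

(b) $\|f-\Pi_Tf\|^2\le2^{-(2-r)T+o(T)}$.

(c) If $\kappa:=1-1/(p\alpha)>0$, then $\sup_j\|f_j-\Pi_Tf_j\|_\infty\le2^{-\kappa T+o(T)}$.

The proof is in A.3.

### A.1 PROOF OF THEOREM 1

Lemma 7(a) gives $N\le L\le n^{h+o(1)}$, so $L\le n$ for large $n$. The cardinality bound follows from $|\mathcal C_h(\mathcal Z)|\le1+(n^{3d_T}|\mathcal Z|)^L$ and $d_T=O(\log n)$.

Put $g=\Pi_TF$. Lemma 7(b) gives $\|f-g\|^2\le n^{-2bh+o(1)}+1/n$.

Write the first $d_T$ coordinates of $X_k$ as $u_k+w_k$, where $u_k\in\mathbb G$ and $w_k\in[0,n^{-3})^{d_T}$. Then $u_k$ is uniform on $\mathbb G$ and independent of $w_k$. Every $l\in\Lambda_T$ has $|l_i|<N\le n$, so the $\psi_l$ remain orthonormal under the uniform law on $\mathbb G$. By (1), the list $u$ is stable except with probability $n^{-2}$. On the exceptional event we use the zero function.

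Otherwise, let $z_k$ be a codeword nearest to $F(X_k)$. The function $g_{u,z}-g$ is the least squares fit to the residuals $z_k-g(u_k)$. Least squares contracts the empirical norm, so stability gives
$$\|g_{u,z}-g\|^2\le\frac6L\sum_k\Big(|z_k-F(X_k)|^2+|F(X_k)-g(X_k)|^2+|g(X_k)-g(u_k)|^2\Big).$$
The first two terms have average expectations $\Delta$ and $\|F-g\|^2$. For the third, condition on $w_k$. Since $g(\cdot+w_k)-g\in V^n$, Parseval's identity bounds the conditional expectation by $(2\pi d_TNn^{-3})^2\|g\|^2\le C/n$. The triangle inequality completes the proof. ∎

### A.2 UPPER BOUNDS IN THEOREM 3

**Lemma 8** (Least squares). Let $\mathcal C\subset V^n$ be a fixed finite set or linear subspace. Put $\mathsf m=\log|\mathcal C|$ or $\mathsf m=\dim\mathcal C$, respectively. Let $\hat f$ minimize the empirical squared error over $\mathcal C$ if the paired inputs are stable, and be zero otherwise. Then, for large $n$,
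$$\mathbb E\|\hat f-f\|^2\le C\Big(\min_{g\in\mathcal C}\|g-f\|^2+\frac{1+\mathsf m}n\Big).$$

*Proof.* By (1), unstable inputs contribute at most $2n^{-2}$. Fix $g\in\mathcal C$, and write $\|\cdot\|_n$ for the empirical norm. On the stable event, minimality gives
$$\|\hat f-g\|_n^2\le2\langle F-g,\hat f-g\rangle_n+2\langle\xi,\hat f-g\rangle_n .$$
Hence $\|\hat f-g\|_n\le2\|F-g\|_n+2W/\sqrt n$, where, given the inputs, $W$ is either the maximum of at most $|\mathcal C|$ absolute standard Gaussians or a chi variable with $\dim\mathcal C$ degrees of freedom. In both cases $\mathbb EW^2\le C(1+\mathsf m)$. Finally, $\mathbb E\|F-g\|_n^2\le\|f-g\|^2$, and stability gives $\|\hat f-g\|^2\le2\|\hat f-g\|_n^2$. ∎

First ignore the unpaired outputs. Take $h=1/(2\alpha+1)$ and $\mathcal C=V^m$ with $m=\lceil n^{hr\alpha}\rceil$. Since $\sum_{j>m}j^{-2/r}\le Cn^{-2bh}$, Lemmas 7 and 8 bound the risk by
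$$n^{-2bh+o(1)}+n^{h(1+r\alpha)-1+o(1)}=n^{-\mathcal E(r\alpha)+o(1)}.\tag{2}$$
This estimator is linear, and it settles the case $\beta\le1/(2\alpha+1)$.

For larger $\beta$, fix $0<h<\nu=\min\{\beta,1/(2b+1)\}$. Then $L\le M$ for large $n$. Let $\mathcal Z$ consist of the first $L$ unpaired outputs, truncated to $n$ coordinates. Apply Theorem 1 with $X_k$ equal to their hidden inputs, so that $\Delta=0$. Then apply Lemma 8 conditionally on $\mathcal Z$. The risk is at most $n^{-2bh+o(1)}+n^{h-1+o(1)}$. Letting $h\uparrow\nu$ proves the upper bound on $R_n^{\rm clean}(\beta)$. Finally, $R_n^{\rm law}\le R_n^{\rm clean}(1)$. ∎

### A.3 PROOF OF LEMMA 7

For both types of smoothness, $s_i\le\gamma(s)/a_i$ and $|s|_1\le\gamma(s)/\alpha$. Since $d_T=O(T^{1/\eta})$ and $\eta>1$,
$$\#\{s:\gamma(s)\le T\}\le(1+T/a_1)^{d_T}=2^{o(T)}.\tag{3}$$
This proves (a).

We have $\|\delta_sf_j\|_2\le\|\delta_sf_j\|_p\le2^{-\gamma(s)}$. Summing over the shells $T+k<\gamma(s)\le T+k+1$ and using (3) gives $\|f_j-\Pi_Tf_j\|_2\le2^{-T+o(T)}$. Use this bound for $j\le2^{rT}$, and the bound $j^{-1/r}$ for the remaining $j$. This proves (b).

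For (c), let $g=\delta_sf_j$ and first suppose that $p<\infty$. With $k=\lceil p/2\rceil$, the function $g^k$ has at most $B=(2k)^{d_{\gamma(s)}}2^{|s|_1}$ frequencies. By Cauchy–Schwarz,
$$\|g\|_\infty^{2k}\le B\|g^k\|_2^2\le B\|g\|_\infty^{2k-p}\|g\|_p^p .$$
Thus $\|g\|_\infty\le2^{-\kappa\gamma(s)+o(\gamma(s))}$. For $p=\infty$ this holds by assumption. Summing over the shells again proves (c). ∎

## B PROOF OF THE UPPER BOUND IN THEOREM 4

**Theorem 9** (A codebook from noisy outputs). Suppose that $\alpha>1/p$. There is a constant $C_1$ with the following property. For every integer $t\ge1$ and all $n\ge n_0(t)$, a codebook can be constructed from $n^{36t}$ noisy outputs such that
$$\log|\mathcal Z|\le n^{C_1/t}\quad\text{always},\qquad\mathbb E\operatorname{dist}(F(X),\mathcal Z)^2\le\frac6n,$$
where $X$ is independent of $\mathcal Z$.

For $\beta\ge36$, take $t=\lfloor\beta/36\rfloor\ge\beta/72$ and $h=1/(2b+1)$. Apply Theorem 1 with the $X_k$ independent of $\mathcal Z$, and then apply Lemma 8. The risk is at most $n^{-\mathcal E(0)+72C_1/\beta+o(1)}$. For $\beta<36$, the zero estimator satisfies the claimed bound once $C\ge72$. This proves the upper bound in Theorem 4(ii).

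The proof of Theorem 9 uses a counting argument of Alon et al. (1997), in the following form. Let $\mathcal Q\subset\mathbb R$ be finite. An *$\epsilon$-box* of dimension $|I|$ is a product $\prod_{j\in I}\{u_j,v_j\}$ with $I\subset\{1,\dots,n\}$, $u_j,v_j\in\mathcal Q$ and $v_j-u_j\ge\epsilon$. A set *realizes* the box if its projection onto the coordinates $I$ contains the box.

**Lemma 10.** Let $\mathcal A\subset\mathcal Q^n$ be nonempty and $\epsilon$-separated in $\ell^\infty$. Put $W=n|\mathcal Q|^2\ge2$. If $\mathcal A$ realizes no $\epsilon$-box of dimension $D$, then
$$\log|\mathcal A|\le(1+D\log_2W)\log(3W).$$

The proof is in B.2.

### B.1 PROOF OF THEOREM 9

Put $K=2t$ and $\tau=n^{-7K}$. Throughout, $n$ is large depending on $t$.

*Step 1: estimating moments.* Let $\chi(z)$ be the vector of monomials $z^S=\prod_{j\in S}z_j$ with $S\subset\{1,\dots,n\}$ and $|S|\le K$. It has at most $n^K$ entries. Put $\Sigma=\mathbb E\chi(F(X))\chi(F(X))^\top$.

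Define $\hat\Sigma_{S,S'}$ as the average, over the $n^{18K}$ noisy outputs, of
$$\prod_{j\in S\cap S'}(y_j^2-1)\prod_{j\in S\triangle S'}y_j .$$
Given the hidden input, the factors are independent, with means $F_j^2$ or $F_j$ and second moments at most $7$. Thus $\hat\Sigma$ is unbiased, and $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}^2\le7^{2K}n^{-16K}$. By Markov's inequality, with probability at least $1-n^{-2}$ the matrix $A=\hat\Sigma+2\tau\,\mathrm{Id}$ satisfies
$$\Sigma+\tau\,\mathrm{Id}\preceq A\preceq\Sigma+3\tau\,\mathrm{Id}.\tag{4}$$
In Steps 2–4 we condition on the sample and assume (4).

*Step 2: constructing the codebook.* As in support estimation by Christoffel functions (Pauwels et al. (2021)), define
$$\mathcal S=\{z\in[-1,1]^n:\chi(z)^\top A^{-1}\chi(z)\le n^{K+2}\}.$$
Since $\operatorname{tr}(A^{-1}\Sigma)\le n^K$, Markov's inequality gives $\mathbb P(F(X)\notin\mathcal S)\le n^{-2}$.

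Let $\mathcal Z$ be a maximal $1/n$-separated subset of $\mathcal S$ in $\ell^\infty$. The squared Euclidean distance to $\mathcal Z$ is at most $1/n$ on $\mathcal S$, and at most $4n$ on the cube. Therefore
$$\mathbb E_X\operatorname{dist}(F(X),\mathcal Z)^2\le5/n.\tag{5}$$
For a polynomial $P=\langle c,\chi\rangle$ with $|c|=1$, Cauchy–Schwarz and (4) give
$$P(z)^2\le n^{K+2}\big(\mathbb EP(F(X))^2+3\tau\big)\qquad(z\in\mathcal S).\tag{6}$$

*Step 3: finding a polynomial that is small on $\mathcal S$.* Put $T'=(9/\kappa)\log_2n$ and $G=\Pi_{T'}F$. By Lemma 7(c), $\max_j|F_j-G_j|\le n^{-8}$ almost everywhere.

The frequencies of $G$ involve $d_{T'}=o(\log n)$ variables and satisfy $|l_i|<2^{T'/a_i}$. Hence all polynomials of degree at most $K$ in $G_1,\dots,G_n$ belong to one space of real trigonometric polynomials, of dimension at most
$$\prod_{i\le d_{T'}}\big(3K\,2^{T'/a_i}\big)\le n^{C_0},\qquad C_0=1+\frac9\kappa\sum_i\frac1{a_i}.$$
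The constant $C_0$ does not depend on $t$.

Put $D=\lfloor K^2n^{C_0/t}\rfloor+1$, and let $I$ be any set of $D$ output coordinates. Consider polynomials
$$P(z)=\sum_{S\subset I,\ |S|=K}c_Sz^S .$$
Write $\partial_B=\prod_{j\in B}\partial/\partial z_j$, and require that
$$(\partial_BP)(G(x))=0\quad\text{for all }x\text{ and all }B\subset I\text{ with }|B|<t.\tag{7}$$
These are at most $D^tn^{C_0}$ homogeneous linear conditions on $c$. The number of unknowns is
$$\binom DK\ge\Big(\frac DK\Big)^{2t}>D^tn^{C_0}.$$
So (7) has a solution with $|c|=1$, and then $\sum_S|c_S|\le n^{K/2}$.

By multilinearity,
$$P(F)=\sum_{B\subset I}(\partial_BP)(G)\prod_{j\in B}(F_j-G_j).$$
Only terms with $|B|\ge t$ remain. Since $|G_j|\le2$, each monomial of $P$ contributes at most $2^K$ such terms, each bounded by $|c_S|2^Kn^{-8t}$. Hence $|P(F)|\le4^Kn^{-7K/2}$ almost everywhere. By (6),
$$|P(z)|\le5^Kn^{1-3K}\qquad(z\in\mathcal S).\tag{8}$$

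*Step 4: bounding the size of the codebook.* Round every coordinate of every codeword to a nearest multiple of $n^{-4K}$. The resulting set $\mathcal A\subset[-1,1]^n$ is $1/(2n)$-separated, and $|\mathcal A|=|\mathcal Z|$.

Suppose that $\mathcal A$ realizes a $1/(2n)$-box on a set $I$ of $D$ coordinates. Take the polynomial $P$ of Step 3 for this $I$. Rounding changes its value by at most $Kn^{-7K/2}$. Since $P$ depends only on the coordinates in $I$, (8) gives $|P|\le6^Kn^{1-3K}$ at every vertex of the box.

On the other hand, some coefficient satisfies $|c_S|\ge n^{-K/2}$. Fix the coordinates in $I\setminus S$, and take the alternating sum of $P$ over the $2^K$ remaining vertices. Every other monomial misses a variable in $S$ and cancels. The sum is therefore $\pm c_S\prod_{j\in S}(v_j-u_j)$. So some vertex has $|P|\ge4^{-K}n^{-3K/2}$, which is a contradiction for large $n$.

Thus $\mathcal A$ realizes no such box. This is also true, trivially, if $D>n$. Lemma 10 with $|\mathcal Q|\le3n^{4K}$ gives
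$$\log|\mathcal Z|=O_t(D\log^2n)\le n^{2C_0/t}.$$

Set $C_1=2C_0$. Finally, replace the codebook by $\{0\}$ whenever $A$ is not positive definite, $\mathcal S$ is empty, or the size bound fails. None of these occurs under (4). The failure of (4) has probability at most $7^{2K}n^{-2K}=o(n^{-2})$ by Step 1, and the squared distance is always at most $4n$. Together with (5), this proves the theorem. ∎

### B.2 PROOF OF LEMMA 10

We show by induction that a separated set with at least $(3W)^k$ elements realizes at least $2^k$ boxes. For $k=0$, use the box with $I=\emptyset$.

For $k\ge1$, form at least $|\mathcal A|/3$ disjoint pairs of elements. Assign to each pair a triple $(j,u,v)$ such that its $j$-th coordinates are $u$ and $v\ge u+\epsilon$. There are at most $W$ triples, so one of them occurs at least $(3W)^{k-1}$ times. By induction, the subsets $\{z_j=u\}$ and $\{z_j=v\}$ each realize at least $2^{k-1}$ boxes, none involving $j$. The set $\mathcal A$ realizes all of these. For every box realized by both subsets, it also realizes the product with $\{u,v\}$ in coordinate $j$. This gives at least $2^k$ boxes.

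Under the hypothesis, every realized box has dimension less than $D$. There are at most $W^D$ such boxes. Taking $k=\lfloor\log|\mathcal A|/\log(3W)\rfloor$ gives $2^k\le W^D$, as required. ∎

## C PROOFS OF THE LOWER BOUNDS IN THEOREMS 3 AND 4

Fix $b'>b$. Constants may now depend on $b'$, and each proof ends by letting $b'\downarrow b$. From here on, $N$ is a number of cells and $\rho=N^{-2b'}$.

**Lemma 11** (A family of targets). For all large $N$ and all integers $1\le D\le N^{r\alpha}$, there are disjoint cells $A_1,\dots,A_N\subset\mathcal M$ of equal measure, functions $\Phi_k$ supported on $A_k$, and a linear isometry $U:\mathbb R^D\to\ell^2$ with the following properties.

(a) $|\Phi_k|\le1$ and $c/N\le\|\Phi_k\|^2\le1/N$.

(b) The law of $\Phi_k(X)$ given $X\in A_k$ is symmetric and does not depend on $k$.

(c) For all $\omega_1,\dots,\omega_N\in\{\pm1\}^D$,
$$f^\omega:=\sqrt{\rho/D}\,\sum_k\Phi_k\,U\omega_k\in\mathcal F .$$

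The proof is in C.3. By (b), the output law of $f^\omega$ is unchanged when the vectors $\omega_k$ are permuted or individually negated. With $d_H$ denoting Hamming distance, we also have
$$\frac{4c\rho}{ND}\,d_H(\omega,\omega')\le\|f^\omega-f^{\omega'}\|^2\le\frac{4\rho}{ND}\,d_H(\omega,\omega').\tag{9}$$
The Kullback–Leibler divergence between the corresponding laws of the pairs is $\frac n2\|f^\omega-f^{\omega'}\|^2$.

For $0\le\theta\le r\alpha$, we always take
$$D=\lfloor N^\theta\rfloor,\qquad N\ge N_\theta:=\lceil n^{1/(2b+1+\theta)}\rceil .$$
Since $b'>b$, this ensures that
$$n\rho=o(ND).\tag{10}$$

### C.1 LOWER BOUNDS IN THEOREM 3

**Lemma 12.** Let $\omega$ be uniform. Suppose that an estimator sees the pairs and the vectors $\omega_k$ for a fixed set of at most $N/2$ cells. Then its average risk is at least $c\rho$.

*Proof.* This is Assouad's argument. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. The functions $\Phi_kUe_j$ are orthogonal, so the signs of $\langle\hat f,\Phi_kUe_j\rangle$ give an estimate of $\omega$. Each wrong sign contributes at least $c\rho/(ND)$ to the loss.

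By (9) and (10), flipping one hidden sign gives divergence at most $2$. The Bretagnolle–Huber inequality (Tsybakov (2009), Lemma 2.6) then shows that this sign is estimated wrongly with probability at least $e^{-2}/4$. There are at least $ND/2$ hidden signs. ∎

For $R_n^{\rm law}$, take $\theta=0$ and $N=N_0$. Then $D=1$, and all the $f^\omega$ have the same output law. Lemma 12 gives $R_n^{\rm law}\ge cN_0^{-2b'}$. Hence $R_n^{\rm law}\ge n^{-\mathcal E(0)-o(1)}$.

For clean outputs, take $\theta=r\alpha$ and $N=\max\{N_{r\alpha},2M\}$. Reveal the hidden inputs and condition on them. They visit at most $N/2$ cells, and the vectors $\omega_k$ of those cells determine the unpaired outputs. Lemma 12 gives
$$R_n^{\rm clean}(\beta)\ge n^{-2b\max\{1/(2\alpha+1),\,\beta\}-o(1)},$$
even with the inputs revealed. Combining this with $R_n^{\rm clean}(\beta)\ge R_n^{\rm law}$ completes the proof of Theorem 3. ∎

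### C.2 LOWER BOUNDS IN THEOREM 4

**Lemma 13** (Many targets with the same output moments). Fix an integer $K\ge1$ and $0<\theta\le r\alpha$ with $\theta(K-1)<1$. For large $N$, there is a set $\Omega$ of at least $2^{ND/5}$ arrays with the following properties. The targets $f^\omega$, $\omega\in\Omega$, have pairwise squared distances at least $c\rho$. Their output laws have the same moments up to degree $K$.

*Proof.* By Lemma 11(b), these moments are determined by the sums $\sum_k\prod_{j\in S}\omega_{k,j}$ with $|S|\le K$. There are at most $(D+1)^K$ such sums, and each takes at most $N+1$ values. Since $\theta(K-1)<1$,
$$(D+1)^K\log_2(N+1)=o(ND).$$
So at least $2^{ND/2}$ arrays share all these sums. A Hamming ball of radius $ND/20$ has at most $2^{0.29ND}$ elements. A maximal $ND/20$-separated subset of those arrays therefore has the required size, and (9) gives the separation. ∎

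Take $\theta=\theta_\beta$, $N=N_\theta$ and $K=\lceil(\beta-1)(2\alpha+1)/(2b)\rceil$. Then $\theta(K-1)<1$, so Lemma 13 applies. Since $N\ge n^{1/(2\alpha+1)}$, we also have $\rho^K\le n^{1-\beta}$.

We bound the divergence between noisy outputs by the standard moment comparison for Gaussian mixtures (see Wu & Yang (2020)). The part of an output orthogonal to the range of $U$ is independent noise. The vector $Z_\omega=U^\top f^\omega(X)$ has mean zero and satisfies $|Z_\omega|^2\le\rho\le1$. Relative to $\mathcal N(0,\mathrm{Id}_D)$, its noisy version has density
$$\pi_\omega(y)=\mathbb E\exp\big(\langle y,Z_\omega\rangle-|Z_\omega|^2/2\big)\ge e^{-1/2},$$
by Jensen's inequality.

The Gaussian integral of $\pi_\omega\pi_{\omega'}$ is $\mathbb E\exp\langle Z_\omega,Z_{\omega'}\rangle$, with the two vectors independent. Expanding the exponential gives, for $\omega,\omega'\in\Omega$,
$$\mathrm{KL}(\pi_\omega,\pi_{\omega'})\le\chi^2(\pi_\omega,\pi_{\omega'})\le e^{1/2}\sum_{k>K}\frac{|\mathbb EZ_\omega^{\otimes k}-\mathbb EZ_{\omega'}^{\otimes k}|^2}{k!}\le C\rho^{K+1}.$$
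The divergence between the laws of all the data is therefore at most
$$2n\rho+CM\rho^{K+1}\le(2+C)n\rho=o(\log|\Omega|),$$
by (10). By Fano's inequality, every estimate of a uniform $\omega\in\Omega$ is wrong with probability tending to one. Hence $R_n^{\rm noisy}(\beta)\ge c\rho$, which proves (i).

For the lower bound in (ii), observe that
$$\mathcal E(0)-\mathcal E(\theta_\beta)\ge\frac{2b\,\theta_\beta}{(2b+1)(2\alpha+1)},$$
and that $\beta\theta_\beta$ is bounded away from zero for $\beta>1$. ∎

### C.3 PROOF OF LEMMA 11

We use the first $d$ input coordinates, and put $\alpha'=(\sum_{i\le d}a_i^{-1})^{-1}$. In the mixed case take $d=1$. In the anisotropic case fix $d$ so large that $(2-r)\alpha'<2b'$. In both cases this inequality holds, $\alpha'\ge\alpha$, and $\gamma(s)=\max_ia_is_i$ for every $s$ supported on these coordinates.

Let $T=\alpha'\log_2N$. Split coordinate $i\le d$ into $m_i=\lceil2^{T/a_i}\rceil$ equal intervals. This gives between $N$ and $2^dN$ cells, of which we keep $N$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. Let $\Phi_k$ be $\prod_{i\le d}\phi(x_i)$, translated and rescaled in $x$ to fit the $k$-th cell. Properties (a) and (b) follow.

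We claim that every $g=\sum_k\pm\Phi_k$ satisfies
$$\|g\|_{\mathcal F^\gamma_{p,q}}\le CT^{2d}2^T.\tag{11}$$
Only indices $s$ supported on the first $d$ coordinates contribute. The logarithmic bound on the $L^1$ norm of the Dirichlet kernel shows that $\delta_s$ has norm at most $C(1+\gamma(s))^d$ on $L^\infty$.

Suppose that $\gamma(s)=a_is_i>T$, and fix an integer $k\ge2a_d$. By Jackson's theorem in $x_i$, the function $g$ is uniformly within
$$C(m_i2^{-s_i})^k\le C'2^{-2(\gamma(s)-T)}$$
of a function of degree less than $2^{s_i-1}$ in $x_i$. The projection $\delta_s$ annihilates that function. Thus, for all $s$,
$$\|\delta_sg\|_\infty\le C(1+\gamma(s))^d\min\{1,2^{-2(\gamma(s)-T)}\}.$$
There are $O((1+v)^d)$ relevant indices with $\gamma(s)\le v$. Multiplying by $2^{\gamma(s)}$ and summing proves (11).

Let $U$ repeat each coordinate $w=\lfloor2^{rT}/D\rfloor\ge1$ times and divide by $\sqrt w$. It uses the first $m=wD$ outputs, where $2^{rT-1}\le m\le2^{rT}$. Each nonzero component of $f^\omega$ equals $\sqrt{\rho/m}\,g$ for some $g$ as above.

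Since $r+2b'/\alpha'>2$, we have $\sqrt{\rho/m}\le2^{-(1+\epsilon)T}$ for some $\epsilon>0$ and all large $N$. By (11), the smoothness condition holds. The other two conditions follow from $2^{-T}\le m^{-1/r}\le1$. ∎

## D PROOFS OF THEOREM 5 AND COROLLARY 6

### D.1 PROOF OF THEOREM 5

*Upper bounds.* If $r\alpha\le1$, use (2). Otherwise take $h=1/(2b+2)$, with $T,N,V$ as in Section 3. Let $B$ project $\mathbb R^n$ onto the leading $N$ eigenvectors of $\mathbb EF(X)F(X)^\top$. It is determined by the output mean and covariance.

The values of $\Pi_TF$ lie in a subspace of dimension at most $N$. The optimality of PCA therefore gives $\|F-BF\|\le\|F-\Pi_TF\|$, and hence
$$\|F-B\Pi_TF\|\le2\|F-\Pi_TF\|.$$
Apply Lemma 8 to the subspace $\{g\in V^n:Bg=g\}$, which has dimension $N^2$. The resulting estimator is linear. Its risk is at most $n^{-2bh+o(1)}+n^{2h-1+o(1)}=n^{-\mathcal E(1)+o(1)}$.

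*Lower bound for $R_n^{\rm cov}$.* Return to the notation of Appendix C. Apply Lemma 13 with $K=2$, any $0<\theta<\theta_\star$, and $N=N_\theta$. The output mean and covariance are constant on $\Omega$. By (10), the laws of the pairs have pairwise divergences $o(\log|\Omega|)$. Fano's inequality gives $R_n^{\rm cov}\ge c\rho$. Now let $\theta\uparrow\theta_\star$ and $b'\downarrow b$.

*Lower bound for $R_n^{\rm lin}$.* We use the fact that the average risk of a linear estimator depends on only two moments of the prior, as in Donoho et al. (1990). Take $\theta=\theta_\star$, and let $N$ be a power of two in $[N_\theta,2N_\theta]$. Then $D\le N$.

Let $w_k\in\{\pm1\}^D$ consist of the first $D$ entries of row $k$ of an $N\times N$ Hadamard matrix, so that $N^{-1}\sum_kw_kw_k^\top=\mathrm{Id}_D$. Define a prior by
$$\omega_k=\varepsilon_kw_{k+\zeta},$$
where the $\varepsilon_k$ are independent uniform signs and $\zeta$ is an independent uniform shift modulo $N$. All targets in its support have the same output law $\mu$. The array $\omega$ has mean zero and covariance $\mathrm{Id}_{ND}$, just as under the uniform prior.

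Given a linear estimator, fix its output-law argument at $\mu$. This produces an estimator that uses only the pairs and agrees with the original on the support of the prior. Conditionally on the inputs and any auxiliary randomness, its risk at $f^\omega$ is
$$\Big\|\varphi_0+\sum_{i,j}f_j^\omega(x^{(i)})\varphi_{i,j}-f^\omega\Big\|^2+\sum_{i,j}\|\varphi_{i,j}\|^2 .$$
This is a polynomial of degree at most two in $\omega$. Its average under the Hadamard prior therefore equals its average under the uniform prior. After integrating over the inputs and the auxiliary randomness, Lemma 12 bounds the latter below by $c\rho$. Hence $R_n^{\rm lin}\ge n^{-\mathcal E(\theta_\star)-o(1)}$. ∎

### D.2 PROOF OF COROLLARY 6

Since $\theta_\star>0$, we have $\mathcal E(\theta_\star)<\mathcal E(0)$. In the clean case, the condition on $\beta$ gives $2b\nu>\mathcal E(\theta_\star)$, so it suffices to take $h$ close to $\nu$ in A.2. In the noisy case, take $\beta\ge36$ so large that $C/\beta<\mathcal E(0)-\mathcal E(\theta_\star)$, with $C$ as in Theorem 4(ii). In both cases the conclusion follows from Theorem 5. ∎
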